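\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ddb}{i\partial\bar\partial}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Gr}{\mathrm{Gr}}

\begin{document}

\title{Sum-of-Squares Certificates for Topological Pressure and for the Risk of Exceeding an Unsafe-Time Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the probability that a polynomial system with a random initial state spends more than a given fraction of a long mission in an unsafe region. For chaotic dynamics, this leads to a topological pressure. We construct a hierarchy of semidefinite feasibility problems whose upper bounds converge to the topological pressure, for every polynomial vector field, compact basic semialgebraic set and polynomial potential. No hyperbolicity is assumed, and the zero potential gives the topological entropy. The certificates are matrix inequalities on the complexified state space, taken modulo integration by parts. Given an invariant set of tangent planes and a compatible bounded initial density, they bound the exponential decay rate of the probability of exceeding the budget. Suppose that the planes are adapted to the attractor, the density is bounded below near it, and none of its trajectories lies in a hypersurface defining the unsafe region. For hyperbolic attractors, the certified rate then converges to the true rate at every budget below the worst case. For sectional-hyperbolic attracting sets, such as the Lorenz attractor, the certified growth rates of the exponential moments converge to the true ones, provided the equilibria are safe.
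\end{abstract}

\section{Introduction}

Many systems tolerate heat, radiation or darkness as long as the exposure is limited. Chen, Chen and Preciado~\cite{CCP} therefore measure safety by the time spent in an unsafe region. They bound its expectation over a fixed horizon by a convergent sequence of semidefinite programs (SDPs). An operator with an exposure budget also needs to know that an overrun is unlikely, however long the mission lasts. For a hyperbolic system with a random initial state, the probability of an overrun is governed by a \emph{topological pressure}~\cite{Kifer,Young}. This is the growth rate of a weighted count of distinguishable trajectories.

The convex methods closest to this question form three groups. The first uses process noise. Xue and Ong~\cite{XueOng} give barrier conditions for occupation times of stochastic systems, and~\cite{RatLD} gives a convergent sum-of-squares (SOS) hierarchy for large deviations of ergodic diffusions. The second group bounds long-time averages~\cite{FGHC,TGD} and Lyapunov exponents~\cite{Oeri} of deterministic systems, and its bounds are sharp for the worst trajectory. The third group bounds the topological entropy, which is the unweighted pressure and also the critical data rate for remote state estimation~\cite{Savkin,MP}. It searches for a Riemannian metric in which volumes grow slowly. The best metric yields the restoration entropy~\cite{KMP}, which in general exceeds the topological entropy~\cite{Kawan}.

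The deterministic certificates just described impose an inequality along each trajectory separately. A single unstable equilibrium can thus determine the bound, although it contributes nothing to the entropy. To reach a pressure, a certificate has to detect \emph{how many} trajectories behave in a given way.

We obtain such certificates by letting the state be complex while time stays real. A weighted volume of complex trajectories dominates the weighted count of real ones. The forms that define this volume are closed, so we can integrate by parts without introducing curvature terms. This yields a cone of semidefinite-representable corrections to the usual Lyapunov inequality, and we prove that these corrections remove all of its conservatism.

Several ingredients are borrowed. Counting orbits by the volume of a holomorphic graph is due to Gromov~\cite{Gromov}, and the reverse estimate is Yomdin's~\cite{Yomdin}. Lemma~\ref{lem:key} adapts the Chern--Levine--Nirenberg argument~\cite{Demailly} and the regularization through the diagonal of Dinh and Sibony~\cite{DS}. Stokes' theorem is also used in SOS volume computation~\cite{TLH,STL}, where it accelerates a hierarchy that already converges.

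We prove three things.
\begin{enumerate}
\item For every polynomial system, compact basic semialgebraic set and polynomial potential, our hierarchy gives upper bounds that decrease to the topological pressure (Theorems~\ref{thm:valid} and~\ref{thm:main}). To our knowledge, no SOS hierarchy was known to converge to the topological entropy in this generality.
\item Given an invariant set of tangent planes and a compatible initial density, the hierarchy bounds the exponent of the probability of an overrun (Theorem~\ref{thm:risk}). This needs no hyperbolicity either.
\item Under the hypotheses of Theorem~\ref{thm:exact}, the bounds converge to the exact exponent on hyperbolic attractors. On sectional-hyperbolic attracting sets with safe equilibria, they converge to the exact growth rate of the exponential moments.
\end{enumerate}

Section~\ref{sec:problem} states the problems, and Section~\ref{sec:forms} recasts them in terms of differential forms. Section~\ref{sec:sos} gives the hierarchy, which Section~\ref{sec:risk} applies to unsafe time. Section~\ref{sec:conclusion} concludes. The theorems are proved in the appendix.

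\textbf{Notations:} We write $\jb{z}=(1+|z|^2)^{1/2}$. The closed $\eta$-neighborhood of $\X\subset\R^n$ in $\C^n$ is $\X^\eta$. For an invariant probability measure $\mu$, $h(\mu)$ is its entropy and $\lambda^+(\mu)$ is the mean sum of its positive Lyapunov exponents. The positive constants $C$ and $c$ may change from line to line.

\section{Problem Statement}\label{sec:problem}

Let $f$ be a real polynomial vector field on $\R^n$, and let $\phi_t$ be the flow of
\begin{equation}\label{eq:ode}
\dot x=f(x).
\end{equation}
Let $\X$ be a nonempty compact set defined by finitely many nonstrict polynomial inequalities. Given polynomials $g_j^u$, the unsafe region and the unsafe time are
\[
\X_u=\{x\in\R^n: g^u_j(x)\ge0 \text{ for all } j\},\qquad
\tau_T(x)=\int_0^T\mathbf 1_{\X_u}(\phi_tx)\,dt .
\]

\begin{problem}\label{pr:risk}
Given an initial distribution $\mu_0$ and a budget $\theta$, certify the largest $I$ such that $\mathbb P(\tau_T\ge\theta T)\le e^{-IT+o(T)}$ as $T\to\infty$.
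\end{problem}

We approach this through a counting problem. Let $\X_T$ be the set of states whose trajectory stays in $\X$ during $[0,T]$, and put $S_Tg=\int_0^Tg\circ\phi_t\,dt$.

\begin{define}
A set $F\subset\X_T$ is $(T,\delta)$-separated if the trajectories of any two of its points are more than $\delta$ apart at some time in $[0,T]$. Let $Z_T(\delta)$ be the supremum of $\sum_{x\in F}e^{S_Tg(x)}$ over such sets. The \emph{topological pressure} of $g$ is
\[
P_\X(g)=\sup_{\delta>0}\ \limsup_{T\to\infty,\ T\in\mathbb N}\ \frac1T\log Z_T(\delta),
\]
and the \emph{topological entropy} is $P_\X(0)$.
\end{define}

We do not require $\X$ to be forward invariant. When it is, the variational principle~\cite{Walters} gives
\begin{equation}\label{eq:vp}
P_\X(g)=\sup_\mu\Big(h(\mu)+\int g\,d\mu\Big),
\end{equation}
where $\mu$ ranges over the invariant probability measures on $\X$.

\begin{problem}\label{pr:pressure}
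Given a real polynomial $g$, certify upper bounds that converge to $P_\X(g)$.
\end{problem}

After a dilation, which does not change the pressure, $\X$ lies in the closed unit ball. Each defining inequality $q\ge0$ can be replaced by $|1-cq|\le1$ with $c>0$ small. We may therefore assume that
\[
\X=\{x\in\R^n:|h_j(x)|\le1,\ j=1,\dots,N\}\subset\{|x|\le 1\}
\]
for real polynomials $h_j$. Fix an integer $D\ge2$ larger than the degrees of $f$, $g$ and all $h_j$.

\section{Differential Form-based Reformulation}\label{sec:forms}

\subsection{Notations and preliminaries}

The \emph{square} of a $(k,0)$-form $\alpha=\sum_{|I|=k}\alpha_I\,dz_I$ on $\C^n$ is $[\alpha]=i^{k^2}\alpha\wedge\bar\alpha$. The coefficients $\alpha_I$ need not be holomorphic. Squares satisfy $[\alpha\wedge\alpha']=[\alpha]\wedge[\alpha']$. Our decision variable is a real form
\begin{equation}\label{eq:form}
\Theta=\sum_{k=0}^n i^{k^2}\sum_{|I|=|J|=k}\Theta_{IJ}(z)\,dz_I\wedge d\bar z_J .
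\end{equation}
It is the same thing as a block-diagonal Hermitian matrix function with blocks of size $\binom nk$. We write $\Theta\succeq0$ if this matrix is positive semidefinite, that is, if $\Theta$ is a sum of squares at each point. Wedge products and holomorphic pullbacks preserve this property. The integral of a form means the integral of its top-degree part.

For a real function $U$, put
\[
\omega_U=\ddb U,\qquad \Phi[U]=e^{-U}e^{\omega_U}=e^{-U}\sum_{k=0}^n\frac{\omega_U^k}{k!}.
\]
If $U$ is plurisubharmonic, meaning $\omega_U\succeq0$, then $\Phi[U]\succeq0$. We write $\omega=\omega_{|z|^2}$, so that $e^\omega$ corresponds to the identity matrix.

\subsection{Stokes squares}

\begin{define}
Let $0\le k\le n$, let $\alpha$ be a $(k,0)$-form, and let $\beta$ be a $(k-1,0)$-form, with $\beta=0$ if $k=0$. Their \emph{Stokes square} is
\[
\D(\alpha,\beta)=[\alpha]+2\re\,\partial\big(i^{k^2}\beta\wedge\bar\alpha\big)+\ddb[\beta]+(n-k+1)[\beta].
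\]
\end{define}

A Stokes square need not be positive pointwise. However, its integral against $\Phi[U]$ is nonnegative for every plurisubharmonic $U$ with enough decay.

\begin{lem}\label{lem:stokes}
Let $U,\alpha,\beta$ be smooth on an open set $\Omega\subset\C^n$. Suppose that $e^{-U}Q\to0$ at $\partial\Omega$ and at infinity, for every product $Q$ of coordinates and of derivatives, of order $\ge0$, of $U,\alpha,\beta$. Then
\[
\int_\Omega\Phi[U]\wedge\D(\alpha,\beta)=\int_\Omega\Phi[U]\wedge[\alpha+\partial U\wedge\beta].
\]
\end{lem}

\begin{proof}
The forms involved extend by zero to Schwartz forms, so there are no boundary terms. With $\Phi=\Phi[U]$, we have $\partial\Phi=-\partial U\wedge\Phi$ and $\ddb\Phi=([\partial U]-\omega_U)\wedge\Phi$. Comparing top-degree parts gives
\[
\int\Phi\wedge\omega_U\wedge[\beta]=(n-k+1)\int\Phi\wedge[\beta].
\]
Integrate the two middle terms of $\D$ by parts. The left side becomes the integral of $\Phi$ against
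\[
[\alpha]+2\re(i^{k^2}\partial U\wedge\beta\wedge\bar\alpha)+[\partial U]\wedge[\beta]=[\alpha+\partial U\wedge\beta].\qedhere
\]
\end{proof}

\subsection{Complex dynamics and the generator}

We extend~\eqref{eq:ode} to $\dot z=f(z)$ on $\C^n$, with $t$ real. The flow is holomorphic where it is defined. For an integer $m\ge1$, we penalize states away from $\X$ by
\begin{equation}\label{eq:weight}
\rho_m=m^2|\im z|^2+\frac1m\Big(|z|^{2mD}+\sum_{j=1}^N|h_j(z)|^{2m}\Big),\qquad
u_m=\rho_m-\re g-\frac{N+1}m .
\end{equation}
The function $u_m$ is a plurisubharmonic polynomial in $(\re z,\im z)$, and $u_m\le-g$ on $\X$.

Let $\mathcal L$ be the Lie derivative along the flow. It acts on coefficients as $\sum_j(f_j\partial_{z_j}+\bar f_j\partial_{\bar z_j})$ and sends $dz_j$ to $df_j$. The role of the Liouville operator is played by
\[
\G_m\Theta=\mathcal L\Theta-u_m\Theta+\omega_{u_m}\wedge\Theta ,
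\]
a first-order linear operator with polynomial coefficients. We will look for a positive $\Theta$ with $\G_m\Theta\preceq\gamma\Theta$ up to Stokes squares.

\section{Semidefinite and Sum-of-Squares Hierarchy}\label{sec:sos}

Let $\mathcal R_r$ be the space of functions $q/\jb z^{2r}$, where $q$ is a complex polynomial in $(\re z,\im z)$ of degree at most $2r$. These spaces increase with $r$, and their union $\mathcal R$ is an algebra closed under differentiation. Let $\Sigma_r$ be the cone of finite sums of squares $[\alpha]$, and let $\mathcal S_r$ be the cone of finite sums of Stokes squares $\D(\alpha,\beta)$. In both cones, all degrees $k$ are allowed and the coefficients of $\alpha,\beta$ lie in $\mathcal R_r$. Consider the program
\begin{equation}\label{eq:sdp}
\begin{aligned}
\mathtt D_{m,r}(\gamma):\qquad \text{find }\Theta\text{ such that}\quad&\Theta-1\in\Sigma_r,\\
&\gamma\Theta-\G_m\Theta\in\mathcal S_r+\jb z^{2mD}\,\Sigma_r .
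\end{aligned}
\end{equation}
Here $1$ is the constant $0$-form.

Both $[\alpha]$ and $\D(\alpha,\beta)$ are Hermitian quadratic in the coefficient vector of $(\alpha,\beta)$. The two cones are therefore linear images of cones of positive semidefinite matrices. After clearing denominators,~\eqref{eq:sdp} is a semidefinite feasibility problem built from $f$, $g$ and the $h_j$ alone. Since $\Sigma_r\subset\mathcal S_r$, feasibility is preserved when $\gamma$ or $r$ increases. Hence
\[
\gamma_r(\X,g)=\inf\{\gamma:\mathtt D_{m,r}(\gamma)\text{ is feasible for some }m\le r\}
\]
is nonincreasing in $r$ and can be located by bisection. We set $\inf\emptyset=+\infty$.

\begin{thm}\label{thm:valid}
If $\mathtt D_{m,r}(\gamma)$ is feasible, then for every $\delta>0$ there is a constant $C$ such that $Z_T(\delta)\le Ce^{\gamma T}$ for all integers $T\ge1$. In particular, $P_\X(g)\le\gamma$.
\end{thm}
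\begin{proof}
See Appendix~\ref{app:valid}.
\end{proof}

Our main result is the converse.

\begin{thm}\label{thm:main}
Let $f$ be any polynomial vector field, $\X$ any nonempty compact basic semialgebraic set, and $g$ any polynomial. If $\gamma>P_\X(g)$, then for every sufficiently large $m$ there is an $r$ such that $\mathtt D_{m,r}(\gamma)$ is feasible. Consequently,
\[
\gamma_r(\X,g)\downarrow P_\X(g)\qquad\text{as }r\to\infty .
\]
In particular, $\gamma_r(\X,0)$ decreases to the topological entropy.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The proof has two main steps. Yomdin's theorem shows that the solution of $\partial_t\Phi=\G_m\Phi$ with Gaussian initial data has a small \emph{integral} at time $T\approx m$, relative to $e^{\gamma T}$. Its pointwise values may be exponentially larger. We then show that, modulo Stokes squares, this solution is bounded \emph{pointwise} by its integral times a polynomial in $T$, up to a negligible error.

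\section{Application to Unsafe Time}\label{sec:risk}

\subsection{Certified risk bounds}

To turn a count into a probability, we discount each trajectory by its volume expansion. Let $\Gr_k$ be the set of orthogonal projectors of rank $k\ge1$ in $\R^n$. With $A=Df(x)$, consider the polynomial system
\begin{equation}\label{eq:lift}
\dot x=f(x),\qquad \dot\Pi=(I-\Pi)A\Pi+\Pi A^\top(I-\Pi).
\end{equation}
It transports the range of $\Pi\in\Gr_k$ by $D\phi_t$. The $k$-volume on that range is multiplied by $e^{S_t\sigma}$, where $\sigma(x,\Pi)=\operatorname{tr}(\Pi A)$.

\begin{define}
A \emph{cone set} is a compact basic semialgebraic set $\K\subset\X\times\Gr_k$ that is forward invariant under~\eqref{eq:lift}. A distribution $\mu_0$ is \emph{compatible} with $\K$ if it has a bounded density and each point of its support is the projection of an interior point of $\K$, relative to $\R^n\times\Gr_k$.
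\end{define}

By the Weierstrass theorem, we can fix polynomials $w_1\ge w_2\ge\cdots$ that decrease to $\mathbf 1_{\X_u}$ on $\X$. For $s\ge0$, apply the hierarchy to~\eqref{eq:lift} and set
\[
\Lambda_r(s)=\min_{l\le r}\gamma_r(\K,\,sw_l-\sigma),\qquad
I_r(\theta)=\sup_{s\ge0}\big(s\theta-\Lambda_r(s)\big).
\]

\begin{thm}\label{thm:risk}
Let $\K$ be a cone set and let $\mu_0$ be compatible with it. For all $r$, $s\ge0$ and $\theta$,
\[
\limsup_{T\to\infty}\frac1T\log\mathbb E\,e^{s\tau_T}\le\Lambda_r(s),\qquad
\limsup_{T\to\infty}\frac1T\log\mathbb P(\tau_T\ge\theta T)\le-I_r(\theta).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\subsection{Exactness on chaotic attractors}

Let $\A$ be a compact invariant attracting set in the interior of $\X$. It is \emph{sectional-hyperbolic}~\cite{Araujo} if its equilibria are hyperbolic and it has a continuous invariant splitting $E^s\oplus E^{cu}$, with $k=\dim E^{cu}\ge2$, such that for $t\ge0$
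\[
\|D\phi_t|_{E^s}\|\le Ce^{-ct},\qquad
\|D\phi_t|_{E^s}\|\,\|(D\phi_t|_{E^{cu}})^{-1}\|\le Ce^{-ct},
\]
and $D\phi_t$ multiplies area on every $2$-plane in $E^{cu}$ by at least $C^{-1}e^{ct}$. If $\A$ is also transitive and has no equilibria, it is a \emph{hyperbolic attractor}.

We call a cone set \emph{adapted} to $\A$ if it is a neighborhood of the graph of $E^{cu}$ and has this graph as its maximal invariant set. Adapted cone sets exist. Indeed, the second inequality above makes the graph asymptotically stable for~\eqref{eq:lift}, so it has a smooth Lyapunov function~\cite{Wilson}. Rescale and truncate this function so that it equals $2$ outside a small neighborhood and still decreases strictly on its level set $1$. If $B$ is a polynomial that is $C^1$-close to it, then $\{B\le1\}\cap(\X\times\Gr_k)$ is adapted.

\begin{thm}\label{thm:exact}
Let $\A$ be a sectional-hyperbolic attracting set with an adapted cone set $\K$. Let $\mu_0$ be compatible with $\K$, with density bounded below by a positive constant near $\A$. Suppose that no equilibrium of $\A$ lies in $\X_u$, and that no trajectory in $\A$ is contained in one of the sets $\{g_j^u=0\}$.
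\begin{enumerate}
\item[(a)] For every $s\ge0$, the following limit exists and
\[
\Lambda_r(s)\downarrow\lim_{T\to\infty}\frac1T\log\mathbb E\,e^{s\tau_T}.
\]
\item[(b)] Suppose that $\A$ is a hyperbolic attractor, and let $\theta_{\max}$ be the maximum of $\mu(\X_u)$ over invariant probability measures on $\A$. For every $\theta<\theta_{\max}$, the following limit exists and
\[
I_r(\theta)\uparrow-\lim_{T\to\infty}\frac1T\log\mathbb P(\tau_T\ge\theta T).
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:risk}.
\end{proof}

\subsection{Example: the Lorenz system}

Consider
\[
\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3 ,
\]
and let $\X$ be a trapping ellipsoid. The restoration entropy is at least the unstable eigenvalue at the origin, $(\sqrt{1201}-11)/2\approx11.8$, although the Dirac mass there has zero entropy. By Theorem~\ref{thm:main}, $\gamma_r(\X,0)$ converges to the topological entropy itself.

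The Lorenz attractor $\A$ is sectional-hyperbolic, and its only equilibrium is the origin~\cite{Tucker,Araujo}. Take $\X_u=\{x_3\ge\ell\}$ with $\ell>0$, so that the origin is safe. A trajectory inside $\{x_3=\ell\}$ lies on the hyperbola $x_1x_2=8\ell/3$. If bounded, it converges to an equilibrium with $x_3=\ell$, so it cannot belong to $\A$. Thus Theorem~\ref{thm:exact}(a) applies for every $\ell>0$, with $\K$ and $\mu_0$ as stated there. The hierarchy then reaches the best Chernoff exponent for the overrun probability. We do not prove part (b) for this system.

\section{Conclusion}\label{sec:conclusion}

Every strict upper bound on the topological pressure of a polynomial system, with a polynomial potential on a compact basic semialgebraic set, has a finite SOS certificate. This solves Problem~\ref{pr:pressure}. It also solves Problem~\ref{pr:risk} under the hypotheses of Theorem~\ref{thm:exact}(b), and gives valid exponents whenever a cone set compatible with the initial distribution is known. The programs use $2n$ real variables and matrices of total size $2^n$, where $n$ is the dimension of the system to which they are applied. We have not bounded the required order $r$ or tested the programs numerically.

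\appendices

\section{Estimates on Complex Trajectories}

Complex solutions may blow up in finite time. We first check that the weight suppresses them. Let $\Omega_t$ be the open set of $z\in\C^n$ whose solution $z_s=\phi_s(z)$ exists on $[0,t]$. On $\Omega_t$, define
\[
U_t=|z|^2+S_tu_m,\qquad V_t=|z_t|^2+S_tu_m,\qquad
a_t=\int_0^t\jb{z_s}^D ds,\qquad b_t=1+a_t+\max_{s\le t}\log\jb{z_s}.
\]

\begin{lem}\label{lem:est}
The following hold, with $C$ and $c_\eta$ independent of $m$ and $T$.
\begin{enumerate}
\item[(i)] $\frac12m^2\omega\preceq\omega_{u_m}\preceq Cm^2(1+\rho_m)\,\omega$.
\item[(ii)] For each $\eta>0$ and all large $m$, we have $\rho_m\ge c_\eta m^2\jb z^D$ outside $\X^\eta$.
\item[(iii)] Fix $m$ and $T$. Call a smooth function of $(t,z)$, with $t\in[0,T]$ and $z\in\Omega_t$, moderate if each of its derivatives, of order $\ge0$, is bounded by some power of $e^{b_t}$. Then $z,\phi_t,U_t,V_t$ are moderate. If $Q$ is moderate, then $e^{-U_t}Q$ and $e^{-V_t}Q$ extend by zero to smooth functions on $[0,T]\times\C^n$, all of whose derivatives decay rapidly in $z$, uniformly in $t$.
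\item[(iv)] For large $m$ and all $T\ge1$, the form $\Phi[V_T]$, extended by zero, has Lipschitz constant at most $e^{Cm^2T}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The lower bound comes from $m^2|\im z|^2$. For the upper bound, use $\ddb|h_j|^{2m}=m^2|h_j|^{2m-2}[\partial h_j]$, the bound $|\nabla h_j|^2\le C\max(1,|z|)^{2D}$, and $a^{m-1}b\le a^m+b^m$. The term $|z|^{2mD}$ is treated likewise.

(ii) For $|z|\ge2$, the term $|z|^{2mD}/m$ suffices. On the compact set where $|z|\le2$ and $\operatorname{dist}(z,\X)\ge\eta$, the continuous function $\max(|\im z|,\max_j|h_j|-1)$ is positive, hence at least some $c>0$. There, $\rho_m\ge\min(c^2m^2,(1+c)^{2m}/m)$.

(iii) The oscillation of $\log\jb{z_s}$ on $[0,t]$ is at most $Ca_t$, so
\begin{equation}\label{eq:b}
b_t\le1+Ca_t+\min_{s\le t}\log\jb{z_s}.
\end{equation}
By Gronwall's inequality for the variational equations, the derivatives of $\phi_s$ of order at most $j$ are bounded by $e^{C_jb_t}$ for $s\le t$. Those of $u_m$ are bounded by $(C_j\jb z)^{2mD}$. Since $t\le b_t$, the derivatives of $U_t$ and $V_t$ of order at most $j$ are bounded by
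\begin{equation}\label{eq:der}
e^{C_jmb_t},
\end{equation}
with $C_j$ independent of $m$ and $t$.

The leading term of $u_m$ is $|z|^{2mD}/m$. For every $K$, the function $u_m-K\jb z^D$ is therefore bounded below. By~\eqref{eq:b}, so are $U_t-Kb_t$ and $V_t-Kb_t$ for $t\le T$. Every derivative of $e^{-U_t}Q$ or $e^{-V_t}Q$ is thus $O(e^{-Kb_t})$ for every $K$. The claim follows, because $b_t\ge\log\jb z$, and $b_t\to\infty$ as $(t,z)$ approaches a point outside the domain of the flow.

(iv) For large $m$ we have $u_m\ge m^2\jb z^D-Cm^2$, so $V_T\ge m^2a_T-Cm^2T$. For $T\ge1$, \eqref{eq:b} gives $b_T\le Ca_T$. By~\eqref{eq:der}, the gradient of $\Phi[V_T]$ is at most $\exp(Cma_T-m^2a_T+Cm^2T)\le e^{Cm^2T}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

\emph{Step 1: the certificate bounds a volume.} Let $\Theta$ be feasible, and set
\[
J(t)=\int_{\Omega_t}\Phi[U_t]\wedge\phi_t^*\Theta .
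\]
Lemma~\ref{lem:est}(iii) allows differentiation under the integral. Since $\partial_tU_t=u_m\circ\phi_t$ and $\phi_t$ is holomorphic,
\[
J'(t)=\int_{\Omega_t}\Phi[U_t]\wedge\phi_t^*\G_m\Theta .
\]
Moreover, $\phi_t^*\D(\alpha,\beta)=\D(\phi_t^*\alpha,\phi_t^*\beta)$, and $U_t$ is plurisubharmonic. Lemma~\ref{lem:stokes} and the second constraint in~\eqref{eq:sdp} give $J'\le\gamma J$. As $\Theta\succeq1$,
\begin{equation}\label{eq:vol}
\frac1{n!}\int_{\Omega_T}e^{-U_T}\omega_{U_T}^n\le J(T)\le J(0)e^{\gamma T}.
\end{equation}

\emph{Step 2: the volume bounds the count.} Constants in this step may depend on $m$ and $\delta$, but not on $T$. Choose $\delta'>0$ so small that the maps $\phi_t$, $0\le t\le1$, are defined near the closed $\delta'$-neighborhood of $\X_1$ in $\C^n$. For $x\in\X_T$, let $B_x\subset\C^{n(T+1)}$ be the open Euclidean ball of radius $\delta'$ about $(x,\phi_1x,\dots,\phi_Tx)$. Put
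\[
\Gamma_x=\{(z_0,\dots,z_T)\in B_x: z_{j+1}=\phi_1(z_j)\text{ for }j<T\}.
\]
This is a closed complex submanifold of $B_x$ of dimension $n$, parametrized by $z_0\in\Omega_T$. On it, Lemma~\ref{lem:est}(i) gives
\[
\omega_{U_T}\succeq\omega+\tfrac12\int_0^T\phi_t^*\omega\,dt\succeq c\sum_{j=0}^T\phi_j^*\omega .
\]
So $\omega_{U_T}^n$ dominates a fixed multiple of the Euclidean volume element of $\Gamma_x$.

On $\Gamma_x$ we have $U_T=|z_0|^2+\sum_{j<T}(S_1u_m)(z_j)$. Taylor's formula for each term gives
\[
U_T\le U_T(x)+\re l+C\delta'^2,
\]
where $l$ is complex affine and vanishes at the center of $B_x$. The function $e^{-\re l}$ is positive and plurisubharmonic. We use Lelong's mean value inequality~\cite[Ch.~III]{Demailly}: the integral of such a function over a closed $n$-dimensional complex submanifold through the center of a ball of radius $\delta'$ is at least $\pi^n\delta'^{2n}/n!$ times its value at the center. Since $U_T(x)\le1-S_Tg(x)$, it follows that
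\[
\int_{\Gamma_x}e^{-U_T}\omega_{U_T}^n\ge c\,e^{S_Tg(x)} .
\]
If $\delta'$ is small in terms of $\delta$, two $(T,\delta)$-separated trajectories are more than $2\delta'$ apart at some integer time, so their sets $\Gamma_x$ are disjoint. Summing and using~\eqref{eq:vol} gives $Z_T(\delta)\le Ce^{\gamma T}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For a plurisubharmonic $V$, define the mass
\[
M(V)=\int\Phi[V]\wedge e^\omega=\frac1{n!}\int e^{-V}(\omega+\omega_V)^n .
\]
It is a constant multiple of the integral of the trace of $\Phi[V]$, so it controls the $L^1$ norm of every coefficient.

\subsection{The mass grows no faster than the pressure}

We use the following form of Yomdin's theorem~\cite{Yomdin,GromovY}; see also the reparametrization lemma in~\cite{Burguet}.

\medskip
\noindent\textbf{(Y)} \emph{Let $H$ be a $C^\infty$ diffeomorphism of $\R^d$ equal to the identity outside a compact set, and let $\varepsilon>0$. There are $\delta,C>0$ with the following property. For every affine $\iota:[0,1]^k\to\R^d$ with $k\le d$ and $\|D\iota\|\le1$, every $y\in\R^d$ and every $T\in\mathbb N$, the set
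\[
\{\xi:|H^j\iota(\xi)-H^jy|\le\delta\text{ for }0\le j\le T\}
\]
is covered by the images of at most $Ce^{\varepsilon T}$ maps $\vartheta:[0,1]^k\to[0,1]^k$ of class $C^1$ with $\|D(H^j\circ\iota\circ\vartheta)\|\le1$ for $0\le j\le T$.}
\medskip

The statement remains true when $\delta$ is decreased. We apply it to time-one maps, after cutting off the vector field away from the compact set of interest.

\begin{lem}\label{lem:mass}
Let $\gamma'>P_\X(g)$. For all large $m$, there is an integer $T\in[m,2m]$ with $M(V_T)\le e^{\gamma'T}$.
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ with $\gamma'-4\varepsilon>P_\X(g)$. Take $\delta$ from (Y) for the complex flow near $\X^1$. Decrease it so that $|\re g(z)-g(x)|\le\varepsilon$ whenever $x\in\X$ and $|z-x|\le\delta$. Choose an integer $T_0$ with $Z_{T_0}(\delta/4)\le e^{(\gamma'-4\varepsilon)T_0}$, and a maximal $(T_0,\delta/4)$-separated set $F\subset\X_{T_0}$. By compactness, there is $\eta\in(0,1)$ such that every complex trajectory segment of length $T_0$ in $\X^\eta$ stays within $\delta/2$ of the trajectory of some point of $F$.

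Put $T=T_0\lceil m/T_0\rceil$ and $R=S_T\rho_m$. Constants below are independent of $m$. Note that $V_T\ge R-S_T\re g-C$. We split $\Omega_T$ into two parts.

\emph{Trajectories that stay in $\X^\eta$.} Here $\phi_t^*\omega\preceq C\phi_{\lfloor t\rfloor}^*\omega$. By Lemma~\ref{lem:est}(i),
\[
\omega+\omega_{V_T}\preceq Cm^2(T+R)\,\varpi,\qquad \varpi=\sum_{j=0}^T\phi_j^*\omega .
\]
Since $e^{-R}(T+R)^n\le CT^n$, the integrand of $M(V_T)$ is at most $Cm^{3n}e^{S_T\re g}\varpi^n$.

Assign to each trajectory a word $(x_1,\dots,x_{T/T_0})$ in $F$ by shadowing its consecutive segments. Trajectories with the same word stay within $\delta$ of each other, and they satisfy
\[
S_T\re g\le\varepsilon T+\sum_jS_{T_0}g(x_j).
\]
Cover $\X^1$ by finitely many unit cubes and apply (Y) with $k=2n$. The integral of $\varpi^n$ over the image of each reparametrization is at most $C(T+1)^n$. Its integral over the trajectories with a given word is therefore at most $Cm^ne^{\varepsilon T}$. Summing over words, this part of $M(V_T)$ is at most
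\[
Cm^{4n}e^{2\varepsilon T}\Big(\sum_{x\in F}e^{S_{T_0}g(x)}\Big)^{T/T_0}\le Cm^{4n}e^{(\gamma'-2\varepsilon)T}.
\]

\emph{All other trajectories.} Let $a'$ be the contribution to $a_T$ of the times spent outside $\X^{\eta/2}$. Such a trajectory either stays outside $\X^{\eta/2}$ or crosses $\X^\eta\setminus\X^{\eta/2}$, where its speed is bounded. Hence $a'\ge c$, and $a_T\le a'+CT\le Cma'$. Lemma~\ref{lem:est}(ii) then gives
\[
R\ge cm^2a'\ge cma_T .
\]
We also have $\phi_t^*\omega\preceq e^{Ca_T}\omega$, $|S_T\re g|\le Ca_T$ and $a_T\ge m$. By Lemma~\ref{lem:est}(i), the integrand has Lebesgue density at most $e^{-R/2+Ca_T}$, which is at most $e^{-cma_T}$ for large $m$. Since $a_T\ge m$ and, by~\eqref{eq:b}, $a_T\ge c\log\jb z$, this part of $M(V_T)$ is at most $Ce^{-cm^2}$.

The sum of the two parts is at most $e^{\gamma'T}$ for large $m$.
\end{proof}

\subsection{From an integral bound to a pointwise certificate}

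Consider the Banach space of continuous forms~\eqref{eq:form} with finite norm $\sup_z|\Theta(z)|/\jb z^2$. Let $\mathcal C$ be the closure of $\bigcup_r\mathcal S_r$ in this space.

The map $z\mapsto(1,z)/\jb z$ sends $\C^n$ onto an open hemisphere of the unit sphere $S^{2n}$. It identifies $\mathcal R$ with the even polynomials on the sphere, and all its derivatives are bounded. By polynomial approximation on the sphere, every compactly supported smooth function is a limit of elements of $\mathcal R$, uniformly on $\C^n$ together with its first two derivatives. The same then holds for Schwartz functions.

It follows that $\mathcal C$ contains $\D(\alpha,\beta)$ whenever $\alpha,\beta$ are smooth and bounded together with their first two derivatives. Indeed, cutting off $\alpha,\beta$ at a large radius changes $\D(\alpha,\beta)$ by a uniformly bounded form supported far away, which is small in norm. Taking square roots, we see in the same way that $\mathcal C$ contains every bounded continuous $\Theta\succeq0$. We write $\Theta\sqsubseteq\Theta'$ if $\Theta'-\Theta\in\mathcal C$.

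\begin{lem}\label{lem:key}
Let $V$ be smooth and strictly plurisubharmonic on an open set $\Omega$. Suppose that $e^{-V}Q\to0$ at $\partial\Omega$ and at infinity, for every product $Q$ of coordinates and derivatives of $V$. Extend $\Phi[V]$ by zero. For $0<\epsilon\le1/2$,
\[
\Phi[V]\ \sqsubseteq\ C_n\Big(\log^n(1/\epsilon)\,M(V)+\epsilon\operatorname{Lip}\Phi[V]\Big)\,e^\omega ,
\]
where $C_n$ depends only on $n$.
\end{lem}

\begin{proof}
For a form $\Psi$ on $\C^n\times\C^n$, with coordinates $(z,z')$, define the fiber integral
\[
\mathcal P\Psi=\int_{z'}\Phi[V](z')\wedge\Psi(z,z').
\]
It is a form in $z$, and $\mathcal P$ preserves $\succeq$.

\emph{Step 1: Gaussians separate forms.} Let $\Theta$ be a bounded continuous form~\eqref{eq:form}. Suppose that $\int\Phi[U]\wedge\Theta=0$ for all $U=(z-z_0)^*H(z-z_0)$ with $z_0\in\C^n$ and $H\succ0$. We claim that $\Theta=0$.

Otherwise, let $\Theta_k$ be its nonzero component of lowest bidegree $(k,k)$. Replace $U$ by $U/t$ and let $t\downarrow0$. The component of bidegree $(j,j)$ contributes $O(t^j)$. The coefficient of $t^k$ therefore vanishes, which gives $\omega_U^{n-k}\wedge\Theta_k(z_0)=0$. By polarization in $H$, the forms $\omega_U^{n-k}$ span all constant $(n-k,n-k)$-forms. So $\Theta_k=0$, a contradiction.

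\emph{Step 2: fiber integrals of Stokes squares.} Let $B$ be a $(q,0)$-form on the product, with $q\le n-1$, bounded together with all its derivatives. We claim that
\begin{equation}\label{eq:fiber}
E:=\mathcal P\big(\ddb[B]+(2n-q)[B]\big)\in\mathcal C .
\end{equation}
Take $U$ as in Step 1. Lemma~\ref{lem:stokes}, applied in dimension $2n$ to $U(z)+V(z')$ and the pair $(0,B)$, gives
\begin{equation}\label{eq:product}
\int\Phi[U]\wedge E=\iint\Phi[U]\wedge\Phi[V]\wedge[\partial V\wedge B+\partial U\wedge B].
\end{equation}
Use the square root of the complex Hessian to write $\omega_V=\sum_{j=1}^n[v_j]$. Then $\Phi[V]=\sum_I[v_I]$, where $v_I=e^{-V/2}\bigwedge_{j\in I}v_j$. Put $dz'=dz'_1\wedge\dots\wedge dz'_n$. Write the parts of $\partial V\wedge B\wedge v_I$ and of $B\wedge v_I$ that contain $dz'$ as $\alpha_I\wedge dz'$ and $\beta_I\wedge dz'$, respectively. For fixed $z'$, the forms $\alpha_I,\beta_I$ in $z$ have degrees $k$ and $k-1$, where $k=q+1+|I|-n\le n$. Forms of negative degree are zero. Neither $\alpha_I$ nor $\beta_I$ depends on $U$.

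Since $\partial U$ and $\Phi[U]$ involve only $z$, the right side of~\eqref{eq:product} equals
\[
\int_{z'}\sum_I\Big(\int_z\Phi[U]\wedge[\alpha_I+\partial U\wedge\beta_I]\Big)[dz']
=\int_z\Phi[U]\wedge\int_{z'}\sum_I\D(\alpha_I,\beta_I)\,[dz'] ,
\]
by Lemma~\ref{lem:stokes} in dimension $n$. To justify the exchange of integrals, note that $\D(\alpha_I,\beta_I)$ depends continuously on $z'\in\Omega$ in the supremum norm. This norm is at most a constant times $e^{-V}(1+|\nabla V|^2)(1+|\nabla^2V|)^n$, which is integrable. Step 1 now gives
\[
E=\int_{z'}\sum_I\D(\alpha_I,\beta_I)\,[dz'].
\]
This is an integral of elements of the closed convex cone $\mathcal C$ against a positive measure, which proves~\eqref{eq:fiber}.

\emph{Step 3: regularizing the diagonal.} Put $y=z-z'$ and, for $t>0$,
\[
\chi_t=\ddb\log(t^2+|y|^2)=\frac{t^2\sum_j[dy_j]+\sum_{j<l}[y_jdy_l-y_ldy_j]}{(t^2+|y|^2)^2}.
\]
Also put
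\[
\psi=\log\frac{1+|y|^2}{\epsilon^2+|y|^2},\qquad L=2\log(1/\epsilon).
\]
Then $0<\psi\le L$ and $\ddb\psi=\chi_1-\chi_\epsilon$. The product $\jb y^2\psi$ is a smooth positive function of $\jb y^{-2}\in[0,1]$, so $\sqrt\psi$ has bounded derivatives of all orders.

Let $\Xi_{j,l}=\mathcal P(\chi_\epsilon^j\wedge\chi_1^l)$. For $j\ge1$ and $j+l\le n$, the form $\Psi=\psi\,\chi_\epsilon^{j-1}\wedge\chi_1^l$ is a finite sum of squares $[B]$ as in Step 2. It satisfies
\[
\ddb\Psi=\chi_\epsilon^{j-1}\wedge\chi_1^{l+1}-\chi_\epsilon^j\wedge\chi_1^l,\qquad
0\preceq\mathcal P\Psi\preceq L\,\Xi_{j-1,l}.
\]
Hence~\eqref{eq:fiber} gives
\[
\Xi_{j,l}\sqsubseteq\Xi_{j-1,l+1}+2nL\,\Xi_{j-1,l}.
\]
Iterating this inequality, we obtain
\begin{equation}\label{eq:iter}
\Xi_{n,0}\sqsubseteq\sum_{l=0}^n\binom nl(2nL)^{n-l}\,\Xi_{0,l}\preceq C_nL^nM(V)\,e^\omega .
\end{equation}
The last step holds because the coefficients of $\chi_1$ are bounded by a constant depending only on $n$.

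Finally, $\chi_\epsilon^n$ has top degree in $y$. It equals $(2\pi)^n\kappa_\epsilon(y)$ times Lebesgue measure, where $\kappa_\epsilon$ is the probability density proportional to $(\epsilon^2+|y|^2)^{-n-1}$. In the coordinates $(z,y)$, all terms of $\Phi[V](z-y)$ that contain some $dy_j$ or $d\bar y_j$ vanish against $\chi_\epsilon^n$. Thus $\Xi_{n,0}=(2\pi)^n\,\Phi[V]*\kappa_\epsilon$, coefficient by coefficient. Since $\int|y|\kappa_\epsilon\le C_n\epsilon$,
\[
\Phi[V]\preceq(2\pi)^{-n}\,\Xi_{n,0}+C_n\,\epsilon\operatorname{Lip}\Phi[V]\;e^\omega .
\]
Together with~\eqref{eq:iter}, this proves the lemma.
\end{proof}

\subsection{Construction of the certificate}

Fix $\gamma>\gamma'>P_\X(g)$. Let $m$ be large, and take $T$ from Lemma~\ref{lem:mass}. Write $\Phi_t=\Phi[V_t]$, extended by zero, so that $\Phi_0=e^{-|z|^2}e^\omega$.

\emph{Step 1: a form that works far from $\X$.} Put $\lambda=m^3$. We have $\omega\wedge e^{\lambda\omega}\preceq(n/\lambda)e^{\lambda\omega}$ and $\mathcal L\omega\preceq C\jb z^D\omega$. With Lemma~\ref{lem:est}(i), this gives for large $m$
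\[
(\gamma-\G_m)e^{\lambda\omega}\succeq\big(\tfrac12\rho_m-C\jb z^D\big)e^{\lambda\omega}.
\]
For $|z|\ge2$ and large $m$, the scalar factor is at least $2+\rho_m/4$. For $|z|\le2$, use $e^\omega\preceq e^{\lambda\omega}\preceq\lambda^ne^\omega$ and $\Phi_0\succeq e^{-4}e^\omega$. With $K=Cm^{3n}$ and a suitable $C$ independent of $m$, we obtain on all of $\C^n$
\begin{equation}\label{eq:margin}
W:=(\gamma-\G_m)e^{\lambda\omega}+K\Phi_0-e^\omega\succeq\big(1+\tfrac14\rho_m\big)e^\omega .
\end{equation}

\emph{Step 2: a smooth certificate.} Apply Lemma~\ref{lem:key} to $V_T$ with $\epsilon=e^{-m^4}$. By Lemmas~\ref{lem:mass} and~\ref{lem:est}(iv),
\[
\Phi_T\sqsubseteq C\big(m^{4n}e^{\gamma'T}+e^{-m^4+Cm^3}\big)e^\omega .
\]
Since $\gamma'<\gamma$ and $m\le T\le2m$, for every large $m$ we have
\[
Y:=e^\omega-Ke^{-\gamma T}\Phi_T\in\mathcal C .
\]
Fix such an $m$, and define
\[
\Theta=e^{\lambda\omega}+K\int_0^Te^{-\gamma t}\Phi_t\,dt\succeq e^\omega .
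\]
The integral is a Schwartz form by Lemma~\ref{lem:est}(iii). From $V_{t+s}=S_su_m+V_t\circ\phi_s$ we get $\partial_tV_t=\mathcal LV_t+u_m$. As $\mathcal L$ commutes with $\ddb$, this gives $\partial_t\Phi_t=\G_m\Phi_t$. Therefore
\[
(\gamma-\G_m)\Theta=(\gamma-\G_m)e^{\lambda\omega}+K\Phi_0-Ke^{-\gamma T}\Phi_T=W+Y .
\]

\emph{Step 3: a rational certificate.} By~\eqref{eq:margin}, $W\succeq3c\jb z^{2mD}e^\omega$ for some $c>0$. The coefficients of $\G_m$ have degree at most $2mD$. Approximate $\Theta$, uniformly with its first derivatives, by a real form $\Theta'$ with coefficients in $\mathcal R$. Approximate $Y$ in norm by some $Y'\in\bigcup_r\mathcal S_r$. If both approximations are close enough, then
\[
4\Theta'-1\succeq e^\omega,\qquad
\jb z^{-2mD}\big((\gamma-\G_m)\Theta'-Y'\big)\succeq c\,e^\omega .
\]
Both left sides have coefficients in $\mathcal R$. Their blocks are thus even Hermitian polynomial matrices on $S^{2n}$. By continuity and evenness, they are positive definite on the whole sphere.

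By the matrix Positivstellensatz of Scherer and Hol~\cite{SH}, a polynomial matrix that is positive definite on the sphere equals there a finite sum $\sum B^*B$ with polynomial matrices $B$. The Hermitian case follows from the real one by separating real and imaginary parts. Averaging over the antipodal map, we may take each $B$ even or odd. Replace an odd $B$ by its products with the coordinates of the sphere, whose squares sum to one. All factors are then even, so both left sides belong to $\Sigma_r$ for some $r$. Hence $4\Theta'$ is feasible for $\mathtt D_{m,r}(\gamma)$ when $r$ is large.

It follows that $\lim_r\gamma_r(\X,g)\le P_\X(g)$. Theorem~\ref{thm:valid} gives the reverse inequality. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:risk} and~\ref{thm:exact}}\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Fix $l$ and $\varepsilon>0$, and put $g=sw_l-\sigma$. Take $\delta$ from (Y) for the flow~\eqref{eq:lift} near $\K$. Decrease it so that $g$ varies by at most $\varepsilon$ between $\delta$-close points of $\K$.

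By compatibility, the support of $\mu_0$ is covered by finitely many cubes $Q$ of side at most one, each having a $k$-face parallel to the range of some $\Pi$ with $Q\times\{\Pi\}\subset\K$. Let $\Delta$ be a slice of $Q$ parallel to that face, lifted to $\Delta\times\{\Pi\}$. For an integer $T$, let $F$ be a maximal $(T,\delta)$-separated subset of $\K$. For $y\in F$, let $\Delta_y$ be the part of $\Delta$ whose lifted trajectories stay within $\delta$ of that of $y$ during $[0,T]$. These sets cover $\Delta$.

The $k$-dimensional Jacobian of $\phi_T$ on $\Delta$ is $e^{S_T\sigma}$. So (Y) gives $\int_{\Delta_y}e^{S_T\sigma}\le Ce^{\varepsilon T}$, uniformly in $\Delta$ and $y$. As $s\tau_T\le S_Tg+S_T\sigma$,
\[
\int_\Delta e^{s\tau_T}\le\sum_{y\in F}e^{S_Tg(y)+\varepsilon T}\int_{\Delta_y}e^{S_T\sigma}\le Ce^{2\varepsilon T}Z_T(\delta).
\]
Integrate over the slices and use the bound on the density. Since $\tau_T$ is nondecreasing in $T$ and $\varepsilon$ is arbitrary,
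\[
\limsup_{T\to\infty}\frac1T\log\mathbb E\,e^{s\tau_T}\le P_\K(g).
\]
Theorem~\ref{thm:valid} gives the first claim, and Markov's inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Below, $\mu$ ranges over the invariant probability measures on $\A$, and $\sigma$ is evaluated on the graph of $E^{cu}$.

Trajectories are analytic in time, and none in $\A$ is contained in $\{g_j^u=0\}$. Each therefore spends zero time in these sets, and $\mu(\partial\X_u)=0$ for all $\mu$. So $\mu\mapsto\mu(\X_u)$ is weakly continuous. By Dini's theorem, $\int w_l\,d\mu\to\mu(\X_u)$ uniformly in $\mu$. Since $\K$ is adapted, its invariant measures are the lifts of the measures $\mu$ to the graph of $E^{cu}$. Theorem~\ref{thm:main} and~\eqref{eq:vp} give
\begin{equation}\label{eq:Lambda}
\Lambda_r(s)\downarrow\Lambda(s):=\sup_\mu\Big(h(\mu)-\int\sigma\,d\mu+s\mu(\X_u)\Big).
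\end{equation}
By ergodic decomposition, the supremum may be restricted to ergodic $\mu$.

(a) By Theorem~\ref{thm:risk}, it suffices to show that $\liminf_T T^{-1}\log\mathbb E\,e^{s\tau_T}$ is at least the bracket in~\eqref{eq:Lambda} for each ergodic $\mu$.

Suppose first that $\mu$ is the Dirac mass at an equilibrium. Then $h(\mu)=\mu(\X_u)=0$, and $\int\sigma\,d\mu>0$ by area expansion. The bracket is negative, whereas $\mathbb E\,e^{s\tau_T}\ge1$.

Otherwise, the flow direction has exponent zero. It lies in $E^{cu}$, because the $E^s$-component of $f$ is a bounded invariant section of a contracted bundle and hence vanishes. By area expansion, all other exponents in $E^{cu}$ are positive. Thus $\int\sigma\,d\mu=\lambda^+(\mu)$.

We use the standard lower bound for an ergodic measure of a $C^2$ flow. For every continuous $w$ and every small neighborhood $O$ of $\A$,
\[
\liminf_{T\to\infty}\frac1T\log\int_Oe^{S_Tw}\,dx\ge h(\mu)-\lambda^+(\mu)+\int w\,d\mu .
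\]
Indeed, Katok's entropy formula~\cite{Katok} provides $e^{(h(\mu)-\varepsilon)T}$ disjoint dynamical balls of small radius centered at typical points. Each has volume at least $e^{-(\lambda^+(\mu)+\varepsilon)T}$; see~\cite{Young,DWY}. Apply this with continuous $w\le s\mathbf 1_{\X_u}$ whose integrals approach $s\mu(\X_u)$, which is possible since $\mu(\partial\X_u)=0$. The lower bound on the density of $\mu_0$ completes the proof of (a).

(b) For $\theta\le\theta_{\max}$, put
\[
G(\theta)=\sup\Big\{h(\mu)-\int\sigma\,d\mu:\mu(\X_u)\ge\theta\Big\}.
\]
Entropy is affine, so $G$ is finite, concave and nonincreasing. Fix $\theta<\theta_{\max}$. Then $G$ is continuous at $\theta$ and has a supergradient $-s\le0$ there. For every $\mu$,
\[
h(\mu)-\int\sigma\,d\mu\le G(\mu(\X_u))\le G(\theta)-s\big(\mu(\X_u)-\theta\big).
\]
Hence $\Lambda(s)-s\theta\le G(\theta)$, and~\eqref{eq:Lambda} gives $-\lim_rI_r(\theta)\le G(\theta)$.

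For the converse we use Kifer's lower bound on a hyperbolic attractor~\cite{Kifer}. If an open set of probability measures contains an invariant $\mu$, then the initial states near $\A$ whose empirical measure on $[0,T]$ lies in that set have volume at least $e^{(h(\mu)-\lambda^+(\mu))T-o(T)}$. Apply it to the open set $\{\nu:\nu(\operatorname{int}\X_u)>\theta\}$. Since $\lambda^+(\mu)=\int\sigma\,d\mu$ for all $\mu$, we get
\[
\liminf_{T\to\infty}\frac1T\log\mathbb P(\tau_T\ge\theta T)\ge\sup_{\theta<\theta'\le\theta_{\max}}G(\theta')=G(\theta).
\]
By Theorem~\ref{thm:risk}, the upper limit is at most $-\lim_rI_r(\theta)$. All these quantities are therefore equal.
\end{proof}

\end{document}
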